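# The Global Geometry of Blind Gain and Phase Calibration for Gaussian Sensing Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blind calibration recovers a signal of dimension $n$ and $m$ sensor gains from $p$ random snapshots. Existing non-convex guarantees follow particular trajectories or restrict the search region, and they need logarithmic oversampling. We study the whole landscape of the unregularised least-squares objective over complex unknowns. We assume noiseless Gaussian snapshots, $m=O(n)$, and gains with arbitrary phases and bounded dynamic range. Once $p$ exceeds a constant, there is with high probability no spurious local minimum, not even at infinite gains. No oversampling is needed for this. Under the same assumptions, gradient descent with a small step on a variable-projection form of the objective finds the true solution from almost every starting point when $mp\ge n+m-1$, the exact threshold for identifiability.**

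## 1 Introduction

A sensor array with unknown gains can be calibrated without training signals by observing one scene through several draws of a random sensing operator. Following Cambareri and Jacques [1], we consider

$$y^{(l)}=\operatorname{diag}(d)\,A^{(l)}x,\qquad l\in[p]. \tag{1}$$

Here $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the signal $x\in\mathbb K^n\setminus\{0\}$ is fixed, and the matrices $A^{(l)}\in\mathbb K^{m\times n}$ have independent standard Gaussian entries. The gains $d_i$ are non-zero complex numbers. After removing the scale ambiguity there are $n+m-1$ unknowns.

For sub-Gaussian matrices and positive gains close to their mean, projected gradient descent from a back-projection succeeds when $\sqrt{mp}\gtrsim(n+m)\log n$ [1]. This was improved to $mp\gtrsim(n+m)\log^2(m(p+n))$ in [2]. Complex gains fall under the theory of blind deconvolution. That theory covers regularised descent from a spectral estimate [3], and unregularised descent from a spectral [4] or random [5] start, all with polylogarithmic oversampling. Recently, Pinilla and Egiazarian [6] excluded spurious stationary points from a set of flat gains around a spectral anchor. Their sample size reads $mp\gtrsim n+m\log m$ in our setting.

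Model (1) is also linear in the inverse gains, so noiseless instances can be solved by linear algebra [7, 8]. This leaves open whether the natural least-squares problem has traps, and hence whether anchors, regularisers and oversampling are really needed to solve it. Global landscape theorems exist for phase retrieval [9] and for low-rank recovery under a restricted lower isometry [10]. That isometry fails for (1) whenever $p<n$: a candidate signal can be invisible to a sensor whose candidate gain is arbitrarily large (compare [10, Remark 1.8]).

We prove that, with high probability, the landscape over complex unknowns is nevertheless free of traps. We require only that $m/n$ and the dynamic range of $d$ are bounded, and that $p$ exceeds a constant depending on these two bounds. To our knowledge this is the first global landscape theorem for (1) at a sample size proportional to the number of unknowns, and it holds down to the exact count.

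## 2 A Non-Convex Approach over Complex Gains

Let $\Phi_i\in\mathbb K^{p\times n}$ collect the $i$-th rows of the matrices $A^{(l)}$. Put $u_i=\Phi_ix$, so that sensor $i$ records $y_i=d_iu_i$. We write $\Phi_I$ for the stack of the blocks $i\in I$, and $\Phi=\Phi_{[m]}$. Our problem is

$$\min_{\xi\in\mathbb C^n,\ \gamma\in\mathbb C^m}\ F(\xi,\gamma):=\sum_{i=1}^m\|\gamma_i\Phi_i\xi-y_i\|^2 . \tag{2}$$

We use complex unknowns even for real data. In [1] the unknowns are real and $\gamma$ lies in the simplex $\{\gamma\ge0,\ \sum_i\gamma_i=m\}$. That formulation has many traps, located outside the smaller set on which the algorithm of [1] projects.

**Proposition 1** (Spurious Minima on the Simplex)**.** *Let $\mathbb K=\mathbb R$ and $d>0$. Let $\emptyset\ne I\subsetneq[m]$ satisfy $|I|(p-1)+m\le n$. Almost surely, the real problem over the simplex has a non-global local minimiser with $\gamma$ supported on $I$.*

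*Proof.* Take $\gamma_i=td_i$ on $I$ and $0$ elsewhere, with $t=m/\sum_Id_i$. Solve $\Phi_i\xi=u_i/t$ for $i\in I$ and $u_i^\top\Phi_i\xi=-1$ for $i\notin I$. These are at most $n$ equations, almost surely independent. The terms of $F$ indexed by $I$ vanish. Every other term equals $\|y_i\|^2>0$ and is at least that large at nearby feasible points. ∎

Since $F$ is not coercive, a descent method for (2) could also be trapped at infinity. We therefore let each gain range over the Riemann sphere $\hat{\mathbb C}$. Let $\mathcal X$ be the set of $(\xi,w,\gamma)\in\mathbb C^n\times\mathbb C^{mp}\times\hat{\mathbb C}^m$ that have at most $n/p$ infinite gains and satisfy

$$w_i=\gamma_i\Phi_i\xi\ \text{ if }\gamma_i\ne\infty,\qquad \Phi_i\xi=0\ \text{ if }\gamma_i=\infty. \tag{3}$$

Near an infinite gain the constraint reads $\Phi_i\xi=s_iw_i$, with $s_i=1/\gamma_i$. Almost surely any $n$ or fewer rows of $\Phi$ are independent, so $\mathcal X$ is a manifold. The function $F=\|w-y\|^2$ on $\mathcal X$ extends (2).

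To obtain an algorithm we use variable projection [11]. Let $\psi(\gamma)$ be the minimum of $F$ over all $(\xi,w)$ satisfying (3), which is a linear least-squares problem. For $mp>n$ we fix the scale by replacing the simplex with

$$\mathcal T=\Big\{\gamma\in\hat{\mathbb C}^m:\ \sum_i\frac{|\gamma_i|^2}{1+|\gamma_i|^2}=\Big\lfloor\frac np\Big\rfloor+\frac12\Big\}. \tag{4}$$

The right-hand side is not an integer, so every point of $\mathcal T$ has some $\gamma_i\notin\{0,\infty\}$. Hence $\mathcal T$ is a compact analytic hypersurface in a product of spheres, transverse to the scalings $\gamma\mapsto t\gamma$, $t>0$. We give it the induced metric.

> 1: Choose $\gamma^0\in\mathcal T$ and a step size $\upsilon>0$.
>
> 2: **for** $k=0,1,\dots$ **do**
>
> 3: $\quad$ Compute the minimiser $\xi^k$ that defines $\psi(\gamma^k)$.
>
> 4: $\quad\gamma^{k+1}:=\operatorname{Exp}_{\gamma^k}\big(-\upsilon\operatorname{grad}_{\mathcal T}\psi(\gamma^k)\big)$.
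>
> 5: **end for**
>
> Algorithm 1: Blind Calibration by Variable Projection on $\mathcal T$.

## 3 Recovery Guarantees

Fix $L,\kappa\ge1$. Throughout we assume

$$m\le Ln,\qquad \max_i|d_i|\le\kappa\min_i|d_i|, \tag{5}$$

and we write $\delta=mp/n$. A *second-order critical point* is a point with zero gradient and positive semidefinite Hessian. Every local minimiser is one.

We call a range of values of $\delta$ *benign* if there are $p_0,C,c>0$, depending only on $L$ and $\kappa$, with the following property. Whenever $\delta$ is in the range, $m\le Ln$ and $p\ge p_0$, with probability at least $1-Ce^{-cn}$, every second-order critical point of $F$ on $\mathcal X$ has $F=0$, simultaneously for all $d$ satisfying (5). Three ranges need different arguments.

**Proposition 2** (Little or No Oversampling)**.** *There is $\eta=\eta(L,\kappa)>0$ such that the range $\delta\le1+2\eta$ is benign.*

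**Proposition 3** (Large Oversampling)**.** *There is $\bar\delta=\bar\delta(L,\kappa)$ such that the range $\delta\ge\bar\delta$ is benign.*

**Proposition 4** (Moderate Oversampling)**.** *The range $1+2\eta<\delta<\bar\delta$ is benign.*

Together they cover every value of $\delta$.

**Theorem 1** (No Spurious Minima)**.** *There are $p_0,C,c>0$, depending only on $L$ and $\kappa$, such that the following holds for the noiseless Gaussian model (1) with $m\le Ln$ and $p\ge p_0$. With probability at least $1-Ce^{-cn}$, for all $d$ satisfying (5), every critical point of $F$ on $\mathcal X$ is a global minimiser or has a direction of strictly negative curvature. In particular, (2) has no spurious local minimiser.*

*If moreover $m\ge2$ and $mp\ge n+m-1$, the global minimisers are exactly the pairs $(\alpha x,d/\alpha)$ with $\alpha\in\mathbb C\setminus\{0\}$. If $mp<n+m-1$, there are exact solutions not of this form.*

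**Theorem 2** (Convergence from Almost Every Point)**.** *In the setting and on the event of Theorem 1, let $m\ge2$ and $mp\ge n+m-1$. For every sufficiently small $\upsilon$, depending on the instance, and for almost every $\gamma^0\in\mathcal T$, the iterates of Algorithm 1 converge to $(\alpha x,d/\alpha)$ for some $\alpha\neq0$.*

For arrays with $m\le n/p_0$, the condition $p\ge p_0$ already follows from $mp\ge n+m-1$.

The proofs use two kinds of directions. The first moves along a complex line in the variables $(\xi,1/\gamma)$. It comes from the linearisation of [7, 8], and a first-order relative appears in [12]. Choosing the phase of this direction lets us pass around a cluster of very large gains. The second rotates the phases of the gains, as in landscape proofs for synchronisation [13].

## 4 Proofs

### 4.1 Notation and Random Matrices

By rescaling, and by multiplying each triple $(y_i,w_i,\gamma_i)$ by a phase, we may assume $\|x\|=1$ and $d_i\in[1,\kappa]$. We may also assume that $n$ is large. Constants $C,c>0$ depend only on $L$, $\kappa$ and parameters fixed earlier, and $p_0$ is chosen last.

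Put $N=mp$, $\rho_i=\|u_i\|$ and $\langle a,b\rangle=a^*b$. Vectors in $\mathbb C^N$ have $m$ blocks, and vectors in $\mathbb C^m$ multiply them blockwise. In block $i$ we use an orthonormal basis that depends only on $u_i$ and starts with $u_i/\rho_i$. We write $v_i=(v_i^\parallel,v_i^\perp)\in\mathbb C\times\mathbb C^{p-1}$ accordingly.

Let $\Psi$ be the restriction of $\Phi$ to $x^\perp$. For $\xi=\alpha x+z$ with $z\perp x$,

$$\Phi_i\xi=\big(\alpha\rho_i+(Bz)_i,\ Q_iz\big),$$

where $B\in\mathbb K^{m\times(n-1)}$ and $Q\in\mathbb K^{m(p-1)\times(n-1)}$ are independent standard Gaussian matrices. Real matrices have the same singular values on complex vectors, so both fields are treated together.

**Lemma 1.** *Fix a small $\theta>0$. If $p\ge p_\theta$, the following hold with probability at least $1-C_\theta e^{-c_\theta n}$. Constants without a subscript depend only on $L$.*

*(a) $\|B\|\le C\sqrt n$, and for all $t\in\mathbb C^m$,*
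$$\Big\|\sum_it_i(\Phi_i^*\Phi_i-p\,\mathrm{Id})\Big\|\le C\big(\sqrt{np}\,\|t\|+n\|t\|_\infty\big).$$
*In particular $\|\Phi_I\|^2\le C(p|I|+n)$ for all $I$.*

*(b) Let $Z$ be $\Phi_I$, $\Psi_I$ or $Q_I$, for any $I$. If $Z$ has $k\ge(1+\theta)n$ rows, then $\|Zh\|\ge c_\theta\sqrt k\|h\|$ for all $h$. If it has at most $(1-\theta)n$ rows, then $\|Z^*\mu\|\ge c_\theta\sqrt n\|\mu\|$ for all $\mu$. Also $\|u_I\|\ge c_\theta\sqrt n$ whenever $p|I|\ge\theta n$.*

*(c) For each non-empty $S$ with $p|S|\le(1+2\theta)n$ there is a subspace $\mathcal N_S\subset\mathbb C^{p|S|}$ such that $\operatorname{dist}(\mu,\mathcal N_S)\le C_\theta\|\Psi_S^*\mu\|/\sqrt n$ for all $\mu$, and*
$$\Big|\|\nu_I\|^2-\tfrac{|I|}{|S|}\|\nu\|^2\Big|\le C\sqrt\theta\,\|\nu\|^2\qquad(\nu\in\mathcal N_S,\ I\subset S).$$

*(d) For each $S$ with $p|S|\ge(1-\theta)n$ and each unit vector $\xi=\alpha x+z$,*
$$|\alpha|\le C\sqrt\theta+C_\theta\frac{\|\Phi_S\xi\|}{\sqrt n},\qquad \|B_{S^c}z\|\le C(\sqrt{\theta n}+\sqrt m)+C_\theta\|\Phi_S\xi\|.$$

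*Proof.* We use Bernstein's inequality, nets, and the usual Gaussian norm and covariance bounds [14].

(a) The bound on $B$ is standard. Let $t$ be real with $\sqrt{np}\|t\|+n\|t\|_\infty\le1$, and let $h$ be a unit vector. For $s\ge1$, the sum $\sum_it_i(\|\Phi_ih\|^2-p)$ exceeds $s$ in modulus with probability at most $2e^{-cns}$. Take $s$ large, and a union bound over a $\frac14$-net of the vectors $h$ and a $\frac12$-net of the vectors $t$ in the above norm. There are at most $81^n5^m$ pairs. Complex $t$ follows by splitting into real and imaginary parts.

(b) We use the net argument of [15]. Consider a $k\times k'$ Gaussian matrix with $k'\le(1-\theta/2)k$, and let $\Lambda\ge1$ and $\iota=\dim_{\mathbb R}\mathbb K$. Its norm is at most $C_\Lambda\sqrt k$ except with probability $e^{-\Lambda k}$. A net of the sphere with mesh $s/C_\Lambda$ has at most $(3C_\Lambda/s)^{\iota k'}$ points. Each is mapped into the ball of radius $2s\sqrt k$ with probability at most $(Cs)^{\iota k}$. For small $s=s(\theta,\Lambda)$, the least singular value is therefore at least $s\sqrt k$ except with probability $2e^{-\Lambda k}$. Take $\Lambda=2(L+1)/\theta$ and a union bound over the $2^m$ sets.

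In (c) and (d) we only take union bounds over sets, or nested pairs of sets, with at most $2n/p+1$ elements. For large $p$ and $n$ there are at most $e^{\theta n/4}$ of these. Each event below fails with probability at most $Ce^{-\theta n/2}$.

(c) Let $k=p|S|$. If $k\le n/2$, take $\mathcal N_S=\{0\}$ and use (b). Otherwise let $\Psi'$ consist of the first $\lfloor(1-3\theta)k\rfloor$ columns of $\Psi_S$, and take $\mathcal N_S=\ker\Psi'^*$. The singular value bound just proved gives the distance estimate. By rotation invariance, $\mathcal N_S$ is distributed as the complex span of a Gaussian matrix $Z$ over $\mathbb K$ with $k$ rows and at most $4\theta k$ columns. The claim follows from the covariance bound $\|Z_I^*Z_I-p|I|\,\mathrm{Id}\|\le C\sqrt\theta\,k$, applied to $I$ and to $S$.

(d) It suffices to treat minimal sets $S$. Let $R$ consist of the first $\lceil(1-\theta)n\rceil$ rows of $\Phi_S$, in the original coordinates. Then $\ker R$ is a uniformly distributed subspace of dimension at most $\theta n$, independent of $B_{S^c}$. Hence the projection of $x$ on it has norm at most $C\sqrt\theta$, and the map $\xi\mapsto B_{S^c}z$ has norm at most $C(\sqrt{\theta n}+\sqrt m)$ on it. Conclude with $\operatorname{dist}(\xi,\ker R)\le C_\theta\|R\xi\|/\sqrt n$ and $\|B\|\le C\sqrt n$. ∎

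We invoke Lemma 1 for finitely many values of $\theta$. None of the events in this section involves $d$.

### 4.2 Optimality Conditions

For the rest of the proofs of Propositions 2–4, fix a second-order critical point with residual $e:=y-w\ne0$. We seek a contradiction.

Put $a=\Phi\xi$, $r_i=|\gamma_i|$ and $J=\{i:\gamma_i=\infty\}$. For $i\notin J$, let $\beta_i=\gamma_i/d_i$ and $v_i=\bar\gamma_ie_i$. For $i\in J$, let $v_i$ be the multiplier in the Lagrangian

$$\sum_{i\notin J}\|y_i-\gamma_i\Phi_i\xi\|^2+\sum_{i\in J}\Big(\|y_i-w_i\|^2-2\operatorname{Re}\langle v_i,\Phi_i\xi-s_iw_i\rangle\Big).$$

Stationarity gives

$$\Phi^*v=0;\qquad\langle a_i,e_i\rangle=0\ \ (i\notin J);\qquad a_i=e_i=0,\ v_i^\parallel=0\ \ (i\in J). \tag{6}$$

For $i\notin J$ the decomposition $y_i=\gamma_ia_i+e_i$ is thus orthogonal, whence

$$r_i\|a_i\|^2=d_i\rho_i|a_i^\parallel|,\qquad \|e_i\|^2=d_i\langle e_i,u_i\rangle. \tag{7}$$

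Using also $\alpha u_i=a_i-\Phi_iz$, we obtain for every $i$

$$\|e_i\|\le\kappa\rho_i,\qquad\|a_i\|\le\kappa\rho_i/r_i,\qquad|\alpha|\,\|e_i\|\le\kappa\|\Phi_iz\|. \tag{8}$$

Moreover $v_i^\perp=-r_i^2Q_iz$ off $J$, $Q_Jz=0$ and $\langle\Phi z,v\rangle=0$. Therefore

$$\sum_{i\notin J}r_i^2\|Q_iz\|^2=-\sum_{i\notin J}\langle Q_iz,v_i^\perp\rangle=\langle Bz,v^\parallel\rangle. \tag{9}$$

A tangent vector consists of increments $h$ of $\xi$, $\dot\gamma_i$ off $J$, and $(\dot s_i,\dot w_i)$ on $J$, subject to $\Phi_ih=\dot s_iy_i$ on $J$. With the choice $\dot w_i=-\overline{\dot s_i}\,v_i$, the second-order condition reads

$$\sum_{i\notin J}\Big(\|\gamma_i\Phi_ih+\dot\gamma_ia_i\|^2-2\operatorname{Re}\big(\dot\gamma_i\langle e_i,\Phi_ih\rangle\big)\Big)\ge\sum_{i\in J}|\dot s_i|^2\|v_i\|^2. \tag{10}$$

**Lemma 2** (Two Curvature Tests)**.** *We have*
$$\|e\|^2\le\kappa\|v\|\,\|a\|. \tag{11}$$
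*Moreover, let $\lambda\in\mathbb C$ with $|\lambda|=1$. Then there are a unit vector $\phi=(\phi_i)_{i\notin J}$ and a vector $\mu\in\ker\Phi^*$, with $\mu_i=\bar\gamma_i\phi_i$ off $J$, such that*
$$\|v\|\le2\kappa\Big|\sum_{i\notin J}\operatorname{Re}(\lambda\beta_i)\langle\phi_i,e_i\rangle\Big|. \tag{12}$$

*Proof.* In (10) take $h=\lambda x$, $\dot s_i=\lambda/d_i$ and $\dot\gamma_i=-\lambda\beta_i\gamma_i+t\bar\lambda d_i$, with $t$ real. Then $\gamma_i\Phi_ih+\dot\gamma_ia_i=\lambda\beta_ie_i+t\bar\lambda d_ia_i$. By (6) and (7), the $i$-th term on the left of (10) is
$$\big(|\beta_i|^2+2\operatorname{Re}(\lambda^2\beta_i^2)-2t\big)\|e_i\|^2+t^2d_i^2\|a_i\|^2.$$
Averaging over $\lambda\in\{1,\mathrm i\}$ gives $\|v\|^2-2t\|e\|^2+t^2\kappa^2\|a\|^2\ge0$ for all $t$. This is (11). In particular $v\ne0$.

Next take $h=\lambda x+h'$ with $h'\in\ker\Phi_J$, $\dot s_i=\lambda/d_i$ and $\dot\gamma_i=-\lambda\beta_i\gamma_i$. With $\Delta_i=\lambda\beta_ie_i+\gamma_i\Phi_ih'$, the $i$-th term is $\|\Delta_i\|^2+2\operatorname{Re}\langle\overline{\lambda\beta_i}\,e_i,\Delta_i\rangle$. Completing the square gives
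$$\sum_{i\notin J}\|2\operatorname{Re}(\lambda\beta_i)e_i+\gamma_i\Phi_ih'\|^2\ge\sum_{i=1}^m\frac{\|v_i\|^2}{d_i^2}\ge\frac{\|v\|^2}{\kappa^2}.$$
Let $\phi$ be the normalised residual of the minimisation of the left side over $h'$. It satisfies (12). The vector $\sum_{i\notin J}\Phi_i^*\bar\gamma_i\phi_i$ is orthogonal to $\ker\Phi_J$, so it equals $-\Phi_J^*\mu_J$ for some $\mu_J$. ∎

By (11), $\xi\ne0$. Using the scaling symmetry, we assume from now on that $\|\xi\|=1$ and $\alpha\ge0$.

### 4.3 Clusters of Large Gains

Put $\varepsilon=(20\kappa)^{-2}$. Fix $\eta>0$ so small that Lemma 1(c) with $\theta=\eta$ has $C\sqrt\eta\le\varepsilon$. The next lemma replaces the missing lower isometry. It involves no upper bound on the gains in $S$.

**Lemma 3.** *Let $J\subset S\subset\{i:\gamma_i\ne0\}$, $p|S|\le(1+2\eta)n$ and $T=S^c$. Then*
$$\|v\|\le C\Big(\|v_T\|+\frac{\|\Psi_S^*v_S\|}{\sqrt n}+\frac{\|\gamma_T\Phi_T\|}{\sqrt n}\,\|e_S\|\Big). \tag{13}$$

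*Proof.* We may assume $S\neq\emptyset$. Write $v_S=v'+v''$, where $v'$ is the orthogonal projection on $\mathcal N_S$. If $\|v_T\|$ or $\|v''\|$ exceeds $\varepsilon\|v\|$, then (13) holds, in the second case by Lemma 1(c). So assume that neither does.

Order $S$ by increasing $r_i$. Let $I$ consist of the first $\lfloor2\varepsilon|S|\rfloor$ indices, and let $I'$ be $I$ together with the next index. Put $\sigma=1/\max_{I'}r_i\in[0,\infty)$. For $\nu\in\mathcal N_S$, Lemma 1(c) gives
$$\|\nu_I\|^2\le3\varepsilon\|\nu\|^2,\qquad\|\nu_{I'}\|^2\ge\varepsilon\|\nu\|^2. \tag{14}$$

Let $\omega_i=\operatorname{Re}(\lambda\beta_i)/r_i^2$ on $S\setminus(I\cup J)$, and $\omega_i=0$ on the rest of $S$. Then $|\omega_i|\le\sigma$ and $\|\omega v_S\|\le\|e_S\|$. The sum $\sum_i\omega_i$ is the real part of $\lambda$ times a fixed number, so we can **choose the phase $\lambda$ such that $\sum_i\omega_i=0$**. For $\nu\in\mathcal N_S$ it follows that
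$$|\langle\nu,\omega\nu\rangle|\le\sigma\sum_{i\in S}\Big|\|\nu_i\|^2-\frac{\|\nu\|^2}{|S|}\Big|\le2\varepsilon\sigma\|\nu\|^2.$$
Thus the Hermitian form defined by $\omega$ has norm at most $2\varepsilon\sigma$ on $\mathcal N_S$.

Take $\phi$ and $\mu$ from Lemma 2 for this $\lambda$, and split $\mu_S=\mu'+\mu''$ in the same way. Since $\Psi_S^*\mu_S=-\Psi_T^*\mu_T$,
$$\|\mu''\|\le C\|\gamma_T\Phi_T\|/\sqrt n. \tag{15}$$
In (12), the terms indexed by $T\cup I$ contribute at most $\|v_T\|+\|v_I\|\le(2\varepsilon+\sqrt{3\varepsilon})\|v\|$. The remaining terms add up to
$$\langle\mu_S,\omega v_S\rangle=\langle\mu'',\omega v_S\rangle+\langle\mu',\omega v''\rangle+\langle\mu',\omega v'\rangle,$$
whose modulus is at most $\|\mu''\|\|e_S\|+3\varepsilon\sigma\|\mu'\|\|v\|$.

On $I'$ we have $r_i\le1/\sigma$, so $\sigma\|\mu_{I'}\|\le1$ and $\sigma\|v_{I'}\|\le\|e_S\|$. Both are trivial if $\sigma=0$. Together with (14) and $\|v'\|\ge(1-2\varepsilon)\|v\|$, these bounds give
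$$\sqrt\varepsilon\,\sigma\|\mu'\|\le1+\sigma\|\mu''\|,\qquad \sqrt\varepsilon\,\sigma\|v\|\le2\|e_S\|.$$
Hence $3\varepsilon\sigma\|\mu'\|\|v\|\le3\sqrt\varepsilon\|v\|+6\|\mu''\|\|e_S\|$. Altogether,
$$\frac{\|v\|}{2\kappa}\le5\sqrt\varepsilon\,\|v\|+7\|\mu''\|\|e_S\|.$$
Since $5\sqrt\varepsilon=1/(4\kappa)$, the claim follows from (15). ∎

**Proof of Proposition 2.** Take $S=\{i:\gamma_i\ne0\}$. Then $\gamma_T=0$, $v_T=0$ and $\Psi_S^*v_S=0$. So (13) gives $v=0$, which contradicts (11). ∎

### 4.4 Large Oversampling

**Proof of Proposition 3.** Let $S=\{i:r_i>M\}$ and $T=S^c$. If $p|S|\ge(1+\eta)n$, then Lemma 1(a,b) and (8) give
$$c\sqrt{p|S|}\le\|a_S\|\le C\sqrt{p|S|}/M.$$
Fix a constant $M$ for which this is impossible. Then $p|S|<(1+\eta)n$, so $\|\Phi_S\|$, $\|u_S\|$ and $\|e_S\|$ are at most $C\sqrt n$.

Put $\bar r=\frac1m\sum_Tr_i$. By Lemma 1(a), $\sum_Tr_i\|a_i\|^2=N\bar r+O(\sqrt{nN})$ and $\|u_T\|^2=N+O(\sqrt{nN})$. By (7), the first sum also equals $\sum_Td_i\rho_i|\alpha\rho_i+(Bz)_i|$. Hence
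$$\alpha-C\delta^{-1/2}\le\bar r\le\kappa\alpha+C\delta^{-1/2}. \tag{16}$$

*Step 1: $\alpha$ is not small.* Suppose $\alpha\le\frac12$, and put $\tau=(\bar r+1/\delta)^{1/2}$. Since $\|\gamma_T\|^2\le Mm\bar r$, Lemma 1(a) gives $\|\gamma_T\Phi_T\|\le C\tau\sqrt N$. By (8), also $\|v_T\|\le\kappa\|\gamma_Tu_T\|\le C\tau\sqrt N$. By Lemma 1(a) again, the vector
$$\Phi_S^*v_S=-\Phi_T^*v_T=\sum_{i\in T}r_i^2\Phi_i^*\Phi_i\xi-\sum_{i\in T}\bar\gamma_id_i\Phi_i^*\Phi_ix$$
lies within $C\tau\sqrt{nN}$ of $\operatorname{span}(x,z)$. Since $\langle a_S,v_S\rangle=0$,
$$|\langle z,\Phi_S^*v_S\rangle|=\alpha|\langle u_S,v_S\rangle|\le C\alpha\sqrt n\,\|v\|.$$
As $\|z\|\ge\frac12$, we get $\|\Psi_S^*v_S\|\le C\sqrt n\,(\alpha\|v\|+\tau\sqrt N)$. Now (13) yields $\|v\|\le C\alpha\|v\|+C\tau\sqrt N$.

For small $\alpha$ this gives $\|v\|\le C\tau\sqrt N$, and then $\|e\|^2\le C\tau N$ by (11). On the other hand, for large $\delta$,
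$$\|e\|\ge\|u_T\|-\|\gamma_T\Phi_T\|\ge(\tfrac12-C\tau)\sqrt N.$$
These bounds are incompatible for small $\tau$. By (16), there is thus a constant $\alpha_0>0$ such that $\alpha\ge\alpha_0$ whenever $\delta$ is large.

*Step 2: $z=0$.* Choose $\theta$ with $C\sqrt\theta\le\alpha_0/2$ in Lemma 1(d). For $M'\ge M$, the set $S'=\{i:r_i>M'\}$ satisfies $\|a_{S'}\|\le C\sqrt n/M'$. For a large constant $M'$, Lemma 1(d) therefore forces $p|S'|<(1-\theta)n$.

Apply Lemma 2 with $\lambda=1$. By Lemma 1(b) and $\Phi^*\mu=0$,
$$\|\mu_{S'}\|\le C\|\Phi_{S'}^*\mu_{S'}\|/\sqrt n\le C\sqrt\delta.$$
Then (12) and the last bound of (8) give
$$\|v\|\le2\kappa\big(M'\|e\|+\|\mu_{S'}\|\|e_{S'}\|\big)\le C\sqrt N\|z\|.$$
The right side of (9) is thus at most $C\sqrt{nN}\|z\|^2$. By Lemma 1(a), its left side is at least
$$\sum_{i\in T}r_i^2\|\Phi_iz\|^2-M^2\|Bz\|^2\ge\big(N\bar r^2-C\sqrt{nN}\big)\|z\|^2.$$
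For large $\delta$ we have $\bar r\ge\alpha_0/2$ by (16), and the two bounds force $z=0$. Then (8) gives $e=0$, a contradiction. ∎

### 4.5 Moderate Oversampling

**Proof of Proposition 4.** Constants may now depend on $\bar\delta$. In particular $\|\Phi\|\le C\sqrt n$. The ratio $m/n\le\bar\delta/p_0$ can be made as small as we wish.

*Step 1: many gains have moderate size.* We find constants $0<r_-<r_+$ and $\theta>0$ such that
$$p\,\#\{i:r_i>r_-\}>(1+\eta)n,\qquad p\,\#\{i:r_i>r_+\}<(1-\theta)n. \tag{17}$$

Suppose the first inequality fails, and apply Lemma 3 to $S=\{i:r_i>r_-\}$. Since $\|\Psi_S^*v_S\|\le C\sqrt n\|v_T\|$ and $\|v_T\|\le r_-\|e\|$, it gives $\|v\|\le Cr_-\|e\|$. By (11), $\|e\|\le Cr_-\sqrt n$. Hence
$$\|u_T\|\le\|e\|+r_-\|a\|\le Cr_-\sqrt n.$$
But $p|T|\ge\eta n$, so this contradicts Lemma 1(b) for a small constant $r_-$.

The first inequality of (17), Lemma 1(b) and (7) now give
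$$cn\le\sum_{i\notin J}r_i\|a_i\|^2\le\kappa\|u\|\|a^\parallel\|,$$
so $\|a^\parallel\|\ge c\sqrt n$. Suppose the second inequality fails, and let $S=\{i:r_i>r_+\}$. By Lemma 1(d) and (8),
$$\|a^\parallel\|\le\|a_S\|+\alpha\|u\|+\|B_{S^c}z\|\le C(\sqrt{\theta n}+\sqrt m)+C_\theta\sqrt n/r_+ .$$
This is a contradiction if $\theta$ is small and then $r_+$ and $p_0$ are large.

*Step 2: a uniform concentration bound.* Let $\mathcal R$ be the set of all $r\in[0,\infty]^m$ satisfying (17). For finite $r\in\mathcal R$ put
$$H_r=\Big(\sum_ir_i^2Q_i^*Q_i\Big)^{-1},\qquad\chi_r=\operatorname{tr}H_r,\qquad W_r=BH_rB^*.$$
If $r$ is infinite on a set $J$, define these by taking limits. Then $H_r$ is the inverse of the compression of $\sum_{i\notin J}r_i^2Q_i^*Q_i$ to $\ker Q_J$, extended by zero.

We claim that for any fixed $\epsilon\in(0,\frac12)$ and large $p_0$, with probability at least $1-C_\epsilon e^{-c_\epsilon n}$,
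$$c\le\chi_r\le C,\qquad\|W_r/\chi_r-\mathrm{Id}\|\le\epsilon\qquad\text{for all }r\in\mathcal R. \tag{18}$$
Here and below, $c$ and $C$ do not depend on $\epsilon$. It suffices to treat finite $r$.

The blocks of $Q$ with $r_i>r_-$ have at least $(1+\eta/2)n$ rows, so $\|H_r\|\le C/n$ by Lemma 1(b). Let $S=\{i:r_i>r_+\}$. On $\ker Q_S$, whose dimension is at least $\theta n-1$, the quadratic form of $H_r^{-1}$ is at most $Cn$. These two facts bound $\chi_r$ above and below.

Next,
$$Q_S^*(r^2QH_r)_S=\mathrm{Id}-Q_{S^c}^*(r^2QH_r)_{S^c}$$
has norm at most $C$. Lemma 1(b) then gives $\|(1+r^2)QH_r\|\le C/\sqrt n$. From the identity $H_r-H_{r'}=H_rQ^*(r'^2-r^2)QH_{r'}$ we deduce
$$\|H_r-H_{r'}\|\le\frac Cn\max_i\Big|\frac1{1+r_i^2}-\frac1{1+r_i'^2}\Big|.$$
So $\chi_r$ and $W_r$ are $C$-Lipschitz for the metric on the right. In that metric, the finite points of $\mathcal R$ have a deterministic $s$-net with at most $(1+1/s)^m$ points, for $s\in(0,1)$.

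Condition on a matrix $Q$ for which $\|H_r\|\le C/n$ on $\mathcal R$. For a unit $h\in\mathbb K^m$, the vector $B^*h$ is standard Gaussian. Bernstein's inequality gives $|h^*W_rh-\chi_r|\le s$ except with probability $2e^{-cs^2n}$. Take a union bound over the net and over a $\frac14$-net of at most $81^m$ vectors $h$. With $s=c\epsilon$ and $m/n$ small, this proves (18).

*Step 3: reduction to the phases.* Freeze the moduli $r$ of our critical point, and drop the subscript $r$. Write $\gamma_i=r_i\bar\zeta_i$ with $|\zeta_i|=1$ off $J$. On $J$ keep $\gamma_i=\infty$ and $w_i=y_i$, and set $\zeta_i=\mathrm i$ by convention.

For any phases $\zeta$ and any $\alpha\in\mathbb C$, let $G(\zeta,\alpha)$ be the minimum of $F$ over $z$, subject to $\Phi_J\xi=0$. By (17) and Lemma 1(b), the minimiser exists, is unique, and is smooth in $(\zeta,\alpha)$. By (6) and convexity, our point is such a minimiser. Hence it is a second-order critical point of $G$.

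The residual and multipliers of this minimisation satisfy $\Psi^*v=0$. This gives (9) and $z=HB^*v^\parallel$, so $Bz=Wv^\parallel$. Define $\vartheta_i\in[0,\pi/2]$ by $\tan\vartheta_i=\sqrt\chi\,r_i$, and put
$$b_i=d_i\rho_i\cos\vartheta_i,\qquad q_i=\frac{\rho_i\sin\vartheta_i}{\sqrt\chi},\qquad E=\operatorname{diag}(\sin\vartheta)\Big(\frac W\chi-\mathrm{Id}\Big)\operatorname{diag}(\sin\vartheta).$$
Then $\|E\|\le\epsilon$ and $\|b\|,\|q\|\le C\sqrt n$. By (17), the sensors with $r_-<r_i\le r_+$ carry at least $\eta n$ rows. Lemma 1(b) therefore gives
$$\langle b,q\rangle\ge cn. \tag{19}$$

Let $g_i=\zeta_ie_i^\parallel/\cos\vartheta_i$ off $J$, and $g_i=\sqrt\chi\,v_i^\parallel$ on $J$. Then $\sqrt\chi\,v_i^\parallel=g_i\sin\vartheta_i$ for all $i$. The parallel components of the blocks satisfy
$$\zeta_ie_i^\parallel=d_i\rho_i\zeta_i-r_i\big(\alpha\rho_i+(Wv^\parallel)_i\big)\quad(i\notin J),\qquad \alpha\rho_i+(Wv^\parallel)_i=0\quad(i\in J).$$
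After multiplying the first equations by $\cos\vartheta_i$, this system reads $(\mathrm{Id}+E)g=b\zeta-\alpha q$. By (9),
$$G=\|e^\parallel\|^2+\langle Wv^\parallel,v^\parallel\rangle=g^*(\mathrm{Id}+E)g=(b\zeta-\alpha q)^*(\mathrm{Id}+E)^{-1}(b\zeta-\alpha q).$$

Now return to the critical point. By (6) and (7), $g_i=|g_i|\zeta_i$ and $b_i|g_i|=\|e_i\|^2$. Also $\|g\|\le2\|e\|$. With $|g|$ the vector of moduli,
$$\big\|(b-|g|)\zeta-\alpha q\big\|=\|Eg\|\le2\epsilon\|e\|. \tag{20}$$
For $t\in\mathbb R^m$ and $k\in\mathbb C$, expand $G$ to second order along $s\mapsto((\zeta_ie^{\mathrm ist_i})_i,\ \alpha+\mathrm isk)$. The coefficient of $s^2$ is
$$(tb\zeta-kq)^*(\mathrm{Id}+E)^{-1}(tb\zeta-kq)-\sum_it_i^2b_i|g_i|.$$
It is non-negative, so
$$(1-\epsilon)\sum_it_i^2\|e_i\|^2\le\sum_i|t_ib_i\zeta_i-kq_i|^2. \tag{21}$$

*Step 4: $\alpha$ is small.* Multiplying the $i$-th entry in (20) by $\bar\zeta_i$ and taking imaginary parts gives $\alpha\|q\operatorname{Im}\zeta\|\le2\epsilon\|e\|$.

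Use (21) twice, with $t_i=0$ on $J$. First take $t_i=(r_i/d_i)\operatorname{Re}\zeta_i$ and $k=1$. Then take $t_i=(r_i/d_i)\operatorname{Im}\zeta_i$ and $k=0$. We have $b_ir_i/d_i=q_i$ off $J$, and $|\zeta_i\operatorname{Re}\zeta_i-1|=|\operatorname{Im}\zeta_i|$. With our convention on $J$, both right sides are at most $\|q\operatorname{Im}\zeta\|^2$. Adding them gives $\|v_{J^c}\|\le C\|q\operatorname{Im}\zeta\|$, and so
$$\alpha\|v_{J^c}\|\le C\epsilon\|e\|.$$

By (17), Lemma 1(b) and $Q_Jz=0$, the left side of (9) is at least $cn\|z\|^2$. Its middle term is at most $C\sqrt n\|z\|\|v_{J^c}\|$. Together with (8),
$$\alpha\|e\|\le C\sqrt n\|z\|\le C\|v_{J^c}\|.$$
Since $e\ne0$, the last two displays give $\alpha^2\le C\epsilon$.

*Step 5: the contradiction.* By (20) and Step 4, $\|b-|g|\|\le C\sqrt{\epsilon n}$. Hence
$$\|e\|^2=\langle b,|g|\rangle\ge\|b\|^2-C\sqrt\epsilon\,n.$$
For real $s$, use (21) with $(t,k)=(\operatorname{Re}\zeta,s)$ and with $(t,k)=(\operatorname{Im}\zeta,\mathrm is)$. Adding the two gives
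$$(1-\epsilon)\|e\|^2\le\|b\|^2-2s\langle b,q\rangle+2s^2\|q\|^2.$$
By (19), the minimum of the right side over $s$ is at most $\|b\|^2-cn$. For a small constant $\epsilon$, the two bounds on $\|e\|^2$ contradict each other. ∎

### 4.6 The Main Theorems

**Proof of Theorem 1.** Propositions 2–4 give the first assertion.

At a point with $F=0$ no gain vanishes, and $\Phi_i\xi=y_i/\gamma_i$ for all $i$. Hence $Qz=0$. If $m(p-1)\ge n-1$, then $Q$ is almost surely injective. So $\xi=\alpha x$ and $\gamma=d/\alpha$. The value $\alpha=0$ would make all gains infinite, which is excluded because $mp>n$ when $m\ge2$.

If $m(p-1)<n-1$, take a small non-zero $z\in\ker Q$. Each $\Phi_i(x+z)$ is then a non-zero multiple of $y_i$, which gives another exact solution. ∎

**Proof of Theorem 2.** For $\gamma$ near $\mathcal T$, at most $n/p$ gains are infinite and more than $n/p$ are non-zero. The solutions $(\xi,w)$ of (3) therefore form an $n$-dimensional space that depends analytically on $\gamma$, and on it $w$ determines $\xi$. Thus $\psi$ and its minimiser are real analytic.

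The function $\psi$ is invariant under scalings, and these are transverse to $\mathcal T$. So a second-order critical point of $\psi|_{\mathcal T}$ is also one of $\psi$. It lifts to a second-order critical point of $F$, because $F-\psi\ge0$ vanishes at the lifted point. By Theorem 1, every critical point of $\psi|_{\mathcal T}$ with $\psi>0$ has a negative Hessian eigenvalue.

Since $\mathcal T$ is compact, for small $\upsilon$ the update map is a diffeomorphism and each step decreases $\psi$ by at least $\frac\upsilon2\|\operatorname{grad}_{\mathcal T}\psi\|^2$. For an analytic cost, such a descent sequence converges to a single critical point, by the Łojasiewicz argument of [16] in a chart around an accumulation point.

At a critical point with $\psi>0$, the derivative $\mathrm{Id}-\upsilon\operatorname{Hess}\psi$ of the update has an eigenvalue larger than one. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the starting points whose orbits converge to such fixed points form a null set [17, Theorem 2]. All other orbits converge to a point with $\psi=0$, which Theorem 1 identifies. ∎

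## 5 Conclusion

For noiseless Gaussian snapshots, $m=O(n)$ sensors, gains of bounded dynamic range and $p$ above a constant, least-squares blind calibration over complex unknowns has, with high probability, no spurious minimum at finite or infinite gains. In this regime Algorithm 1 succeeds from almost every starting point as soon as the solution is identifiable.

The constant $p_0$ is not explicit, so we make no claim for very few snapshots, such as the value $p=4$ used in the imaging example of [1]. Theorem 2 gives no bound on the number of iterations. Quantitative rates, measurement noise and non-Gaussian sensing remain open.
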